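# THORS under a Concave ROC Curve: The Worst-case Optimism Follows Maxwell's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

THORS thresholds a classifier at the validation score of least empirical cost, and reports error bounds computed from the same validation set. In this paper, we find how tight such bounds can be for scores with a concave ROC curve, a class that includes all calibrated scores. As the counts of right and wrong predictions grow, the upper tail of the studentized optimism of the cost is at most that of a Maxwell variable $\chi_3$, uniformly over the class. For each error rate the bounding law is $\rho\chi_3+\sqrt{1-\rho^2}\,N(0,1)$, where $\rho$ depends only on the cost ratio. Explicit examples attain all three bounds for every cost ratio and class proportion. A nominal 95% limit for the cost can therefore fail 44% of the time, and the smallest uniformly valid multiplier of the standard error is 2.80 instead of 1.645. The main step is an extremal inequality: among all concave drifts, the affine ones make the standardized value of a Brownian bridge at the argmax stochastically largest.

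## 1 Introduction

A scoring classifier becomes a decision rule only after a threshold is chosen. In fraud detection or medical screening, a missed positive costs more than a false alarm, and the threshold should reflect this. It can be computed from the cost matrix (Elkan, 2001) or tuned on data (Sheng and Ling, 2006). The THORS method of Tian and Zhang (2018) takes the second route and selects the order statistic of the validation scores with the least empirical cost. The error rate at an order statistic of fixed rank has a Beta law, which Tong et al. (2018) use for Neyman–Pearson classification. Tian and Zhang apply the same law at the selected rank and derive bounds for both error rates and for the cost. The selected rank depends on the data, however, and such selection makes empirical error rates optimistic (Leeflang et al., 2008).

Existing treatments of this effect fall into three groups. *Pointwise* methods assume a smooth model with a unique optimal threshold (Hsieh and Turnbull, 1996; Bantis et al., 2014; Liu et al., 2026). Under such conditions the optimism is of second order, as Huang (2026) also finds for Neyman–Pearson classifiers. *Simultaneous* methods protect all thresholds at once (Miller and Siegmund, 1982; Dümbgen and Wellner, 2023). Since the standardized Brownian bridge is unbounded, they must exclude extreme thresholds or use an unbounded multiple of the standard error there. *Selective* methods give intervals for the winner among finitely many candidates with arbitrary means (Andrews et al., 2024; Zrnic and Fithian, 2025; Shi and Barber, 2026). They do not use the shape of the cost curve.

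Two questions remain. First, does any fixed multiple of the standard error give a valid bound for all calibrated classifiers? Second, if so, what is the smallest one? We answer both for every score with a concave ROC curve, without assuming smoothness or a unique optimum. We obtain exact asymptotic worst cases for the false negative rate (FNR), the false positive rate (FPR) and the cost. In particular, the Beta bounds stated for THORS fail even in this class, and we determine by how much.

The joint law of the maximum of a Brownian bridge and its location is classical (see Vincze, 1967), and it gives $\chi_3$ at once when there is no drift. To our knowledge, the extremality of this law among concave drifts is new, as are its consequences for thresholding. The proof borrows two tools. One is Doob's transformation, applied to concave majorants by Groeneboom (1983) and Balabdaoui and Pitman (2011). The other is the mass-transport method of averaging over translations (Häggström, 1997).

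Section 2 describes the setting and Section 3 states the results. Section 4 evaluates them at the three cost ratios used by Tian and Zhang, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 The THORS Threshold

### 2.1 Costs and Scores

The validation set consists of $n$ independent copies of a score and a label, $(T,Y)\in\mathbb R\times\{0,1\}$, with law $P$. Class $j$ has probability $\pi_j>0$ and a continuous score distribution function $F_j$. A false negative costs 1 and a false positive costs $\beta$. As in Tian and Zhang (2018), $0<\beta<1$.

We call $P$ *proper* if $\eta(t)=P(Y=1\mid T=t)$ has a nondecreasing version. This is equivalent to concavity of the ROC curve (Gneiting and Vogel, 2022). It holds for every increasing transformation of a calibrated score.

### 2.2 Optimism at the Selected Order Statistic

An instance is predicted positive when its score exceeds the threshold. Let $n_j$ be the size of class $j$ in the validation set, and let $k_j$ count its scores at or below the threshold. THORS chooses a validation score $\hat c$ minimizing $k_1-\beta k_0$. Ties may be broken in any way.

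The true FNR and FPR are $\alpha_1=F_1(\hat c)$ and $\alpha_0=1-F_0(\hat c)$. The observed error counts are $e_1=k_1$ and $e_0=n_0-k_0$. Put

$$\hat\alpha_j=\frac{e_j}{n_j},\qquad \hat\sigma_j^2=\frac{\hat\alpha_j(1-\hat\alpha_j)}{n_j},\qquad Z_j=\frac{\alpha_j-\hat\alpha_j}{\hat\sigma_j}.\tag{1}$$

The expected cost of one new instance is $C=\pi_1\alpha_1+\beta\pi_0\alpha_0$. Put

$$\hat C=\pi_1\hat\alpha_1+\beta\pi_0\hat\alpha_0,\qquad \hat\sigma_C^2=\pi_1^2\hat\sigma_1^2+\beta^2\pi_0^2\hat\sigma_0^2,\qquad Z_C=\frac{C-\hat C}{\hat\sigma_C}.\tag{2}$$

Up to lower-order terms, $\hat C$ and $\hat\sigma_C$ are the center and scale in Theorem 3 of Tian and Zhang for one test instance. Undefined ratios are set to zero.

Standard errors are informative only when the counts are not small. We therefore use the observable events

$$A_j(m)=\{m\le e_j\le n_j-m\}\quad(j=0,1),\qquad A_C(m)=A_0(m)\cap A_1(m).$$

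## 3 Properties

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The Maxwell variable $\chi_3$ has density $2x^2\phi(x)$ on $x>0$. With an independent standard normal $G$, define

$$Q_\rho(z)=P\big(\rho\chi_3+\sqrt{1-\rho^2}\,G>z\big).\tag{3}$$

Then $Q_\rho>\bar\Phi$ for $0<\rho\le1$, and $Q_1(z)=2\bar\Phi(z)+2z\phi(z)$ for $z\ge0$. The relevant values of $\rho$ are

$$\rho_1=\sqrt{\frac1{1+\beta}},\qquad \rho_0=\sqrt{\frac{\beta}{1+\beta}},\qquad \rho_C=1.$$

### 3.1 An Extremal Inequality for Concave Drifts

For an interval $J=(a,b)\ne\mathbb R$, the *bridge on $J$* is the centered Gaussian process with covariance $(t-a)(b-t')/(b-a)$ for $t\le t'$. If one endpoint is infinite, this means Brownian motion started at the other endpoint.

A *drift* is a real concave function $h$ on a nonempty open interval $I\subset J$, tending to $-\infty$ at any infinite endpoint of $I$. For a process $D$ with standard deviation $\sigma(t)$, let $\tau$ maximize $D+h$ over $I$, and put $Z=D(\tau)/\sigma(\tau)$.

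**Theorem 1.** *Let $h$ be any drift.*

*(a) If $D$ is the bridge on $J$, then for every real $z$,*

$$\bar\Phi(z)\le P(Z>z)\le P(Z\ge z)\le Q_1(z).\tag{4}$$

*If $I=J$ and $h$ is affine, then $Z$ has the law of $\chi_3$.*

*(b) Let $J=(0,1)$ and $D(t)=B(t)+(1-t)\xi_0+t\xi_1$, where $B$ is the bridge on $J$, $\xi_j\sim N(0,V_j)$, and all three are independent. If $V_0,V_1\le1$ and $V_0V_1<1/4$, then the first inequality in (4) holds for all $z$ and the last holds for $z\ge1$.*

Part (a) governs the error rates, and part (b) is needed for the cost. Concavity cannot be dropped. For the convex function $h=-z\sigma$ with $z>0$, the law of the iterated logarithm gives $\max(B+h)>0$, so $Z>z$ almost surely.

### 3.2 Uniform Bounds for Error Rates and Cost

**Theorem 2.** *For each $\beta$ there is a function $\varepsilon_\beta(m)$, tending to zero as $m\to\infty$, such that for every $n$, every proper $P$ and each $j\in\{0,1,C\}$,*

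$$P\big(Z_j>z,\ A_j(m)\big)\le Q_{\rho_j}(z)+\varepsilon_\beta(m),\tag{5}$$

$$P\big(Z_j\le z,\ A_j(m)\big)\le\Phi(z)+\varepsilon_\beta(m).\tag{6}$$

*Here $z$ is any real number, except that (5) for $j=C$ requires $z\ge1$.*

The remainder does not depend on $n$, the class proportions or the score distributions. The theorem thus covers vanishing error rates and arbitrarily heavy imbalance.

By (5), $\hat\alpha_j+Q_{\rho_j}^{-1}(\delta)\hat\sigma_j$ and $\hat C+Q_1^{-1}(\delta)\hat\sigma_C$ are upper confidence limits of asymptotic level $1-\delta$. The restriction $z\ge1$ allows every $\delta\le0.8$. By (6), the usual lower confidence limits need no correction.

### 3.3 Matching Lower Bounds

**Theorem 3.** *Fix $\beta$ and $\pi_1\in(0,1)$. There are proper laws $P_n$ with this $\pi_1$ such that, as $n\to\infty$,*

$$Z_j\xrightarrow{d}\rho_j\chi_3+\sqrt{1-\rho_j^2}\,G\quad\text{and}\quad P_n(A_j(m))\to1\ \text{ for every fixed } m,\tag{7}$$

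*for each $j\in\{0,1,C\}$. For either error rate alone, (7) can be achieved with area under the ROC curve arbitrarily close to 1. There is also a proper law with this $\pi_1$ under which $P(A_C(m))\to1$ and each $Z_j$ tends to $N(0,1)$.*

Hence neither (5) nor (6) can be improved. The two theorems together identify the worst case.

**Theorem 4.** *For $j$ and $z$ as in (5),*

$$\lim_{m\to\infty}\ \sup_{n,\ P\ \mathrm{proper}}P\big(Z_j>z,\ A_j(m)\big)=Q_{\rho_j}(z),\tag{8}$$

*even if $\pi_1$ is held fixed. For $j\in\{0,1\}$ and $z=\Phi^{-1}(1-\delta)$, the limit is unchanged when $\{Z_j>z\}$ is replaced by the event that $\alpha_j$ exceeds the $(1-\delta)$-quantile of $\mathrm{Beta}(e_j+1,n_j-e_j)$.*

Theorem 2 of Tian and Zhang (2018), read conditionally on the counts, would bound the probability of the last event by $\delta$. Since $Q_\rho>\bar\Phi$, that statement fails for both error rates at every cost ratio and class proportion.

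## 4 Case Studies

Tian and Zhang study three data sets, with cost ratios $1/500$, $1/10$ and $1/5$. Table 1 evaluates (8) at these ratios. The entries are worst cases over proper laws, computed from (3). They are not measurements on the data sets.

**Table 1.** Worst-case Failure Probability of a Nominal 95% Upper Limit, and Smallest Valid Multiplier

| Cost ratio | FNR failure | FNR multiplier | FPR failure | FPR multiplier | Cost failure | Cost multiplier |
|---|---|---|---|---|---|---|
| Trucks, 1/500 | 0.44 | 2.79 | 0.06 | 1.72 | 0.44 | 2.80 |
| Income, 1/10 | 0.41 | 2.76 | 0.12 | 2.09 | 0.44 | 2.80 |
| Telescope, 1/5 | 0.38 | 2.73 | 0.15 | 2.22 | 0.44 | 2.80 |

Most of the optimism falls on the more expensive error. At $\beta=1/500$ the uncorrected FPR limit is nearly valid, while the FNR limit can fail almost nine times as often as claimed. For a prescribed margin on the cost, the corrected limit calls for about $(2.80/1.645)^2\approx2.9$ times as many validation instances as the normal limit.

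## 5 Discussion

Under a concave ROC curve, tuning and assessing a threshold on the same data costs a bounded number of standard errors. We have found the smallest such number for each error rate and for the cost. The worst case arises when the ROC curve has a straight piece along which the expected cost is nearly constant.

Three limitations remain. The proof gives no rate for $\varepsilon_\beta(m)$, so the guarantees are uniform but asymptotic. The cost inequality is proved only for $z\ge1$. Finally, (2) treats $\pi_0$ and $\pi_1$ as known, as the cost bounds of Tian and Zhang do. Estimating them adds an error that is not covered here. The results for FNR and FPR do not involve them.

## Appendix: Proofs

### Proof of Theorem 1

We first check that $\tau$ is well defined. At an infinite endpoint of $I$, the drift falls at least linearly. At a finite endpoint, either $h\to-\infty$, or $h$ has a finite limit from which it falls at most linearly. In the latter case the law of the iterated logarithm shows that $D+h$ exceeds its limit at nearby points. So the maximum is attained in $I$.

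A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments have positive variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Thus $\tau$ is unique, as is the maximizer on any compact interval $K\subset I$. The two coincide once $K$ is large enough, so it suffices to prove the inequalities for maximization over $K$.

Put $f=z\sigma+h$, and let $t_z$ maximize $f$ on $K$. If $D(t_z)>z\sigma(t_z)$, then $D(\tau)+h(\tau)>f(t_z)\ge f(\tau)$, so $Z>z$. This proves the first inequality in (4) for both parts. The rest needs two lemmas.

**Lemma 1.** *Let $B$ be the bridge on $(0,1)$, let $\tau$ maximize $B(t)-\mu t$, and let $\phi_t$ be the $N(0,t(1-t))$ density. Then $(\tau,B(\tau))$ has density*

$$2\phi_t(x)\Big(\frac xt-\mu\Big)_+\Big(\frac x{1-t}+\mu\Big)_+.\tag{A.1}$$

*Moreover, the equality statement in Theorem 1(a) holds.*

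*Proof of Lemma 1.* For Brownian motion on $[0,1]$, the final value $b$, the maximum $u$ and its location $t$ have joint density

$$\frac{u(u-b)}{\pi\{t(1-t)\}^{3/2}}\exp\Big\{-\frac{u^2}{2t}-\frac{(u-b)^2}{2(1-t)}\Big\},\qquad u>\max(b,0)$$

(Karatzas and Shreve, 1991, Proposition 2.8.15). Conditioning on $b=-\mu$ and setting $x=u+\mu t$ gives (A.1).

By symmetry take $\mu\ge0$. For $z>0$ put $t_0=z^2/(z^2+\mu^2)$, so that $\sigma(t_0)=z\mu/(z^2+\mu^2)$. By (A.1), the density of $Z$ at $z$ is

$$2\phi(z)\int_0^{t_0}\{z^2-\mu^2+2\mu z\sigma'(t)\}\,dt=2\phi(z)\{(z^2-\mu^2)t_0+2\mu z\sigma(t_0)\}=2z^2\phi(z).$$

Scaling covers every bounded $J$. For $J=(0,\infty)$, use the bridges $W(t)-tW(b)/b$ on $(0,b)$, where $W$ is Brownian motion. As $b\to\infty$ we have $W(b)/b\to0$, so the maximizer and its standardized value converge almost surely. ∎

The next lemma compares an arbitrary drift with a single reference problem.

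**Lemma 2.** *Suppose $\sigma^2=\ell_+\ell_-$, where $\ell_\pm$ are linearly independent affine functions, positive on $J$. Put $s(t)=\frac12\log\{\ell_+(t)/\ell_-(t)\}$. Suppose $D(t)=\sigma(t)U(s(t))$ for a continuous, centered, stationary Gaussian process $U$ on $\mathbb R$. Let $s(K)$ have length at most $S$, and suppose $U(s)/\cosh s$ has an almost surely unique maximizer $s^\circ$ on $[-S,S]$. Then for $z>0$,*

$$P(Z>z)\le P\big(U(s^\circ)\ge z,\ E_0\big),\qquad E_0=\Big\{\max_{|s|\le S/2}\frac{U(s)}{\cosh s}>\frac z{\cosh(S/2)}\Big\}.\tag{A.2}$$

*Proof of Lemma 2.* The map $t\mapsto s(t)$ is strictly monotone, and we identify points of $K$ with their images.

*Step 1: chords.* For an interval $\Gamma=[c-w,c+w]$ of the $s$-axis, define its chord by

$$\gamma_\Gamma(s)=z\,\frac{\cosh(s-c)}{\cosh w}.$$

It equals $z$ at the endpoints of $\Gamma$ and is smaller inside. The product $\sigma\gamma_\Gamma$ is affine in $t$, because $\sigma e^{\pm s}=\ell_\pm$.

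If $\Gamma\subsetneq\Gamma'$, then $\gamma_{\Gamma'}<\gamma_\Gamma$ in the interior of $\Gamma$. Indeed, $e^s(\gamma_\Gamma-\gamma_{\Gamma'})$ is affine in $e^{2s}$, nonnegative at both endpoints of $\Gamma$, and positive at one of them.

Call $\Gamma$ *supporting* if $0<w<S/2$ and $U\le\gamma_\Gamma$ on $[c-S,c+S]$, with equality somewhere, but only at interior points of $\Gamma$. The comparison of chords gives

$$\Gamma\text{ supporting},\ \Gamma\subsetneq\Gamma'\quad\Longrightarrow\quad U>\gamma_{\Gamma'}\text{ somewhere in }\Gamma'.\tag{A.3}$$

In particular, distinct supporting intervals are never nested.

*Step 2: the drift defines a nested family.* The function $\sigma=\sqrt{\ell_+\ell_-}$ is strictly concave in $t$, and hence so is $f=z\sigma+h$. The superlevel sets of $f$ in $K$ are therefore intervals that grow continuously from a point to $K$. Continue this family by enlarging $K$ symmetrically on the $s$-axis. We obtain nested intervals

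$$\Gamma_w=[\psi(w)-w,\ \psi(w)+w],\qquad0\le w\le S/2.$$

Each is a superlevel set of $f$ or contains $K$, and $\Gamma_{S/2}\supset K$. Nestedness makes $\psi$ 1-Lipschitz. Define

$$E_1=\{U\le\gamma_{\Gamma_{S/2}}\text{ on }\Gamma_{S/2}\},\qquad E_2=\{\text{some }\Gamma_w\text{ is supporting}\}.$$

These events are disjoint by (A.3). We claim that each implies $Z\le z$. This is clear for $E_1$.

On $E_2$, let $\Gamma$ be the supporting member of the family and $c$ its center. Then $K\subset\Gamma_{S/2}\subset[c-S,c+S]$, so $D\le\sigma\gamma_\Gamma$ on $K$. If $\tau\in\Gamma$, then $Z\le z$ follows.

Suppose instead that $\tau\notin\Gamma$. Then $\Gamma=\{t\in K:f(t)\ge y\}$ for some $y$. The concave function $g=\sigma\gamma_\Gamma+h$ agrees with $f$ at both endpoints of $\Gamma$. It equals $y$ at the endpoint nearer to $\tau$ and is at least $y$ at the other. Hence $g(\tau)\le y\le g(t_0)$ at any point $t_0\in\Gamma$ where $U$ touches the chord. It follows that

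$$D(\tau)+h(\tau)\le g(\tau)\le g(t_0)=D(t_0)+h(t_0),$$

which contradicts the uniqueness of $\tau$. This proves the claim.

Stationarity gives $P(E_1)=1-P(E_0)$, so

$$P(Z>z)\le P(E_0)-P(E_2).\tag{A.4}$$

*Step 3: averaging over translations.* Let $L$ be the random set of centers of supporting intervals, and put

$$M(c)=\max_{|s-c|\le S}\frac{U(s)}{\cosh(s-c)}.$$

Then $c\in L$ exactly when $M(c)>z/\cosh(S/2)$ and $U<z$ at every maximizer. The supporting interval centered at $c$ has half-width $w(c)=\operatorname{arcosh}(z/M(c))$.

By compactness, the condition $c\in L$ is open in $(U,c)$. If $c,c'\in L$ and $|c-c'|\le S/2$, a maximizer for either center is admissible for the other. This gives $|\log M(c)-\log M(c')|\le|c-c'|$. Hence $\Psi(c)=\psi(w(c))$ is locally Lipschitz on $L$. Set $\Psi'=0$ where the derivative does not exist.

For $x\in\mathbb R$, some translate $x+\Gamma_w$ is supporting exactly when $c-\Psi(c)=x$ has a solution $c\in L$. By (A.3) there is at most one solution. By stationarity, a solution exists with probability $P(E_2)$ for every $x$. Integrate over $x\in[0,1]$, apply the change-of-variables formula for locally Lipschitz maps, and use stationarity again:

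$$\begin{aligned}P(E_2)&=E\int_L|1-\Psi'(c)|\,\mathbf 1\{c-\Psi(c)\in[0,1]\}\,dc\\&=\int_{\mathbb R}E\big[\mathbf 1\{0\in L\}\,|1-\Psi'(0)|\,\mathbf 1\{c-\Psi(0)\in[0,1]\}\big]\,dc\\&=E\big[\mathbf 1\{0\in L\}\,|1-\Psi'(0)|\big].\end{aligned}$$

The reversed process $U(-s)$ has the same law as $U$. Reversal replaces $L$ by $-L$ and $\Psi(c)$ by $\Psi(-c)$. It thus preserves $\{0\in L\}$ and changes the sign of $\Psi'(0)$. Since $|1-u|+|1+u|\ge2$, we conclude that $P(E_2)\ge P(0\in L)$.

Finally, $\{0\in L\}=E_0\cap\{U(s^\circ)<z\}$ almost surely. Substitution in (A.4) proves (A.2). ∎

**Part (a).** After a reflection we may assume that $a$ is finite. Take $\ell_+=t-a$ and $\ell_-=(b-t)/(b-a)$, with $\ell_-=1$ if $b=\infty$. Then $U$ is the Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|}$, whatever $J$ is.

The right side of (A.2) can therefore be computed with $J=(0,1)$, where $U(s)/\cosh s=2B(t)$. As $S\to\infty$, the point $s^\circ$ eventually corresponds to the maximizer of $B$. Lemma 1 with $\mu=0$ gives $P(Z>z)\le Q_1(z)$ for $z>0$. The case $z\le0$ is trivial, and continuity of $Q_1$ gives the bound for $P(Z\ge z)$.

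**Part (b).** If $V_0=0$, then $D$ is a restriction of the bridge on $(0,1/(1-V_1))$, and part (a) applies. The case $V_1=0$ is symmetric. Assume now that $0<V_0V_1<1/4$. Then

$$\sigma^2=V_0(1-t)^2+t(1-t)+V_1t^2$$

factors as $\ell_+\ell_-$, with linearly independent affine factors that are positive on $[0,1]$. The covariance of $D$ is

$$\tfrac12\{\ell_+(t)\ell_-(t')+\ell_-(t)\ell_+(t')\}-\tfrac12|t-t'|.$$

With $d=|s(t)-s(t')|$, the first term equals $\sigma(t)\sigma(t')\cosh d$. The second is a constant multiple of $\sigma(t)\sigma(t')\sinh d$, since $\ell_+(t)\ell_-(t')-\ell_-(t)\ell_+(t')$ is a nonzero multiple of $t-t'$. Let $S$ be the length of $s([0,1])$. As $D(0)$ and $D(1)$ are independent, the correlation vanishes at $d=S$. It must therefore be

$$\cosh d-\coth S\,\sinh d=\frac{\sinh(S-d)}{\sinh S}.\tag{A.5}$$

*A stationary extension.* Put $\lambda=1/\cosh S$ and $\theta=2t-1$. On $[0,1]$ define

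$$D^\circ(t)=B(t)+(t-\tfrac12)\zeta,$$

where $\zeta\sim N(0,\lambda^2)$ is independent of $B$. Its covariance is $\frac14\{1-(1-\lambda^2)\theta\theta'-|\theta-\theta'|\}$. In the coordinate $s=\operatorname{artanh}(\theta\tanh S)\in[-S,S]$, its standard deviation is $\sigma_\circ=1/(2\cosh s)$ and its correlation is (A.5).

Set $U=D^\circ/\sigma_\circ$ on $[-S,S]$, and extend it by $U(s+2S)=-U(s)$. The extension is continuous because $D^\circ(1)=-D^\circ(0)$. It is stationary because (A.5) changes sign under $d\mapsto2S-d$. We may thus use this $U$ to represent $D$ in Lemma 2.

Here $U(s)/\cosh s=2D^\circ(t)$. The range $|s|\le S/2$ corresponds to $|\theta|\le\theta_0=1/(1+\lambda)$. This is an interval $[t_-,t_+]$ of length $\theta_0$, at whose endpoints $D^\circ$ has variance $v=\lambda\theta_0/2$.

Let $\tau^\circ$ maximize $D^\circ$, and let $M_1$ and $M_2$ be the maxima of $D^\circ$ on $[t_-,t_+]$ and $[t_+,1]$. By (A.2) and symmetry,

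$$P(Z>z)\le P\big(\tau^\circ\in[t_-,t_+],\ D^\circ(\tau^\circ)\ge z\sigma_\circ(\tau^\circ)\big)+2P\big(z\sqrt v<M_1<M_2\big).\tag{A.6}$$

*The first term.* By (A.1), the density of $(\tau^\circ,D^\circ(\tau^\circ))$ given $\zeta$ is

$$2\phi_t\big(x-(t-\tfrac12)\zeta\big)\,\frac{(x+\zeta/2)_+(x-\zeta/2)_+}{t(1-t)}.$$

The numerator is at most $x^2$, and the average of the factor $\phi_t$ over $\zeta$ is the $N(0,\sigma_\circ^2(t))$ density. The first term of (A.6) is therefore at most

$$Q_1(z)\int_{t_-}^{t_+}\frac{\sigma_\circ^2(t)}{t(1-t)}\,dt=Q_1(z)\Big\{1-\lambda+\frac{\lambda^2}2\log\Big(1+\frac2\lambda\Big)\Big\}\le(1-0.45\lambda)\,Q_1(z).$$

The last step uses $\lambda\log(1+2/\lambda)\le\log3<1.1$ for $0<\lambda\le1$.

*The second term.* By (A.5), $X=D^\circ(t_+)$ and $X'=D^\circ(t_-)$ are independent $N(0,v)$ variables. Condition on $X'=x'$ and $D^\circ(1)=x''$. On $[t_-,1]$, the process $D^\circ$ is then a Brownian bridge between these values. In particular $X\sim N(\bar x,\kappa^2)$, where

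$$\frac1{\kappa^2}=\frac1{\theta_0}+\frac1{1-t_+},\qquad\frac{\bar x}{\kappa^2}=\frac{x'}{\theta_0}+\frac{x''}{1-t_+}.$$

Given also $X=x$, the two maxima are independent. For $u>\max(x,x')$, the reflection principle gives the conditional formulas

$$P(M_1\in du)=\frac{2(2u-x-x')}{\theta_0}e^{-2(u-x)(u-x')/\theta_0}\,du,\qquad P(M_2>u)\le e^{-2(u-x)(u-x'')/(1-t_+)}.$$

The product of the two exponentials is $\exp\{-2(u-x)(u-\bar x)/\kappa^2\}$. Multiplying the conditional density of $X$ at $x$ by this factor gives the same density at $2u-x$. Substitute $2u-x$ for $x$ and remove the conditioning:

$$P(M_1\in du,\ M_2>u)\le\frac2{\theta_0}E\big[(X-X')\mathbf 1\{X'<u<X\}\big]\,du=\frac{2\sqrt v}{\theta_0}\,\phi\Big(\frac u{\sqrt v}\Big)\,du.$$

Integration over $u>z\sqrt v$ yields $\lambda\bar\Phi(z)$. Hence, for every $z>0$,

$$P(Z>z)\le Q_1(z)-\lambda\{0.45\,Q_1(z)-2\bar\Phi(z)\}.$$

By continuity the same bound holds for $P(Z\ge z)$. The ratio $Q_1(z)/\bar\Phi(z)=2E[G^2\mid G>z]$ increases on $z\ge0$ and exceeds 5 at $z=1$. So the expression in braces is positive for $z\ge1$, which proves part (b). ∎

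### Proof of Theorem 2

Fix $j\in\{0,1,C\}$ and any sequence of pairs $(n,P)$ with $n\ge2$ and $P$ proper. We show that along a subsequence one of the following holds:

(i) $P(A_j(m))\to0$ for every sequence $m\to\infty$;

(ii) $Z_j$ converges in law to some $Z$ with $\bar\Phi(z)\le P(Z>z)$ and $P(Z\ge z)\le Q_{\rho_j}(z)$ on the stated ranges of $z$.

This suffices. If the theorem failed, some sequence $(m,n,P,z)$ with $m\to\infty$ would violate (5) or (6) by a fixed amount. We could take $z$ convergent in $[-\infty,\infty]$, and either alternative would give a contradiction. Below we pass to subsequences without further comment.

*Step 1: notation.* Replace $T$ by $n\{\pi_0F_0(T)+\pi_1F_1(T)\}$, which is uniform on $[0,n]$. Write $\hat x$ for the transformed threshold. The function $\eta$ is still nondecreasing. Put $p_1=\beta/(1+\beta)=\rho_0^2$ and $p_0=1-p_1=\rho_1^2$.

For a class $j\in\{0,1\}$, let $N_j(x)$ count its scores in $[0,x]$. Let $\Lambda_j=EN_j$, which is 1-Lipschitz, and let $\nu_j=n\pi_j$. Define

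$$R=p_1N_0-p_0N_1,\qquad H(x)=ER(x)=\int_0^x(p_1-\eta).$$

Then $H$ is concave and 1-Lipschitz, and $R(\hat x)\ge\sup R-1$. Also define

$$\Delta_j=(-1)^j\Big(N_j-\frac{n_j\Lambda_j}{\nu_j}\Big),\qquad v_j=\operatorname{Var}\Delta_j=\Lambda_j\Big(1-\frac{\Lambda_j}{\nu_j}\Big).$$

The function $v_j$ is 1-Lipschitz, and $\Delta_j(\hat x)=n_j(\alpha_j-\hat\alpha_j)$.

Suppose that

$$v_j(\hat x)\xrightarrow{p}\infty\quad\text{and}\quad\Delta_j(\hat x)=O_p\big(v_j(\hat x)^{1/2}\big).\tag{A.7}$$

Both $\nu_j\alpha_j$ and $\nu_j(1-\alpha_j)$ are at least $v_j(\hat x)$. So the ratios $n_j/\nu_j$, $e_j/(\nu_j\alpha_j)$ and $(n_j-e_j)/\{\nu_j(1-\alpha_j)\}$ all tend to 1 in probability. Consequently $P(A_j(m))\to1$ for fixed $m$, and

$$Z_j=\frac{\Delta_j}{\sqrt{v_j}}(\hat x)+o_p(1),\qquad Z_C=\frac{p_1\Delta_0+p_0\Delta_1}{\sqrt{p_1^2v_0+p_0^2v_1}}(\hat x)+o_p(1).\tag{A.8}$$

The second formula requires (A.7) for both classes.

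*Step 2: localization.* Let $x^*$ maximize $H$, and put

$$r=\max\big\{|x-x^*|:\ x\in[0,n],\ H(x^*)-H(x)\le|x-x^*|^{1/2}\big\}.$$

Then $r\ge1$. By concavity,

$$H(x^*)-H(x)\ge|x-x^*|/\sqrt r\qquad\text{when }|x-x^*|>r.\tag{A.9}$$

Symmetrization and Doob's inequality give, with an absolute constant,

$$E\sup_{|x-x^*|\le d}|\Xi(x)-\Xi(x^*)|^2=O(d)\tag{A.10}$$

for $\Xi=N_j-\Lambda_j$, and hence for $\Xi=R-H$. The bound also holds for $\Xi=\Delta_j$, whose additional term $(n_j-\nu_j)\Lambda_j/\nu_j$ contributes $O(\min(d,\nu_j)^2/\nu_j)=O(d)$.

If $2^ir<|\hat x-x^*|\le2^{i+1}r$ with $i\ge1$, then by (A.9) the increment of $R-H$ from $x^*$ to $\hat x$ is at least $2^i\sqrt r-1$. By (A.10), this has probability $O(2^{-i})$. Therefore $\hat t=(\hat x-x^*)/r$ is tight.

*Step 3: two simple cases.* Suppose $r$ and $v_j(x^*)$ are both bounded. Then

$$\min\{\Lambda_j(\hat x),\ \nu_j-\Lambda_j(\hat x)\}\le2v_j(\hat x)=O_p(1).$$

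Monotonicity of $N_j$ and Markov's inequality give $\min(e_j,n_j-e_j)=O_p(1)$. So (i) holds for this class and for the cost.

Suppose next that $v_j(x^*)/r\to\infty$. Then $v_j(\hat x)/v_j(x^*)\to1$ in probability, and $\Delta_j(\hat x)-\Delta_j(x^*)=O_p(\sqrt r)$ by (A.10). The Lindeberg theorem at $x^*$ gives (A.7) and $Z_j\to N(0,1)$. This limit satisfies (ii).

In the remaining case $r\to\infty$ and $v_j(x^*)=O(r)$. We call such a class *active*.

*Step 4: the limit for active classes.* With $x=x^*+rt$, define

$$h_n(t)=\frac{H(x)-H(x^*)}{\sqrt{p_0p_1r}},\qquad W_n(t)=\frac{(R-H)(x)-(R-H)(x^*)}{\sqrt{p_0p_1r}},\qquad B_{jn}(t)=\frac{\Delta_j(x)}{\sqrt{p_jr}}.$$

For $x$ outside $[0,n]$, put $h_n=-\infty$ and hold the processes constant.

The functions $h_n$ are concave and monotone on each side of zero. By Helly's theorem they converge pointwise to a concave $h:\mathbb R\to[-\infty,0]$. Let $I$ be the interior of $\{h>-\infty\}$. By the definition of $r$, it contains $(0,1)$ or $(-1,0)$. By (A.9), $h$ tends to $-\infty$ at infinity. On $I$ we have $H(x)-H(x^*)=O(\sqrt r)$, so, locally uniformly,

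$$\frac{\Lambda_j(x)-\Lambda_j(x^*)}{p_jr}\to t.\tag{A.11}$$

Define the possibly infinite limits

$$a_j=-\lim\frac{\Lambda_j(x^*)}{p_jr},\qquad b_j=\lim\frac{\nu_j-\Lambda_j(x^*)}{p_jr},$$

and put $J_j=(a_j,b_j)$. Then $I\subset J_j$, and $J_j\ne\mathbb R$ for an active class. The inequalities $H(x^*)\ge H(0)$ and $H(x^*)\ge H(n)$ give

$$a_0\le a_1,\qquad b_0\le b_1.\tag{A.12}$$

An increment of $(N_j-\Lambda_j)/\sqrt r$ over a $t$-interval of length $d\ge1/r$ has fourth moment at most $3d^2+d/r\le4d^2$. Kolmogorov's criterion applies to its interpolation on a grid of mesh $1/r$, and monotonicity of $N_j$ controls the values between grid points. The additional term in $B_{jn}$ has increments bounded by $O_p(1)\sqrt d$, and $B_{jn}(0)=O_p(1)$ for an active class. So $W_n$ and the active $B_{jn}$ converge jointly, uniformly on compact sets, to continuous processes $W$ and $B_j$.

By the Lindeberg theorem, these limits are centered and jointly Gaussian on $I$. Their covariances follow from (A.11) and three identities.

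- For $x\le x'$, $\operatorname{Cov}(\Delta_j(x),\Delta_j(x'))=\Lambda_j(x)\{1-\Lambda_j(x')/\nu_j\}$. Given the labels, $\Delta_0$ and $\Delta_1$ are centered and independent. So the $B_j$ are restrictions of independent bridges on $J_j$.
- Writing $[\cdot]$ for an increment, $\operatorname{Var}[R]=p_1^2[\Lambda_0]+p_0^2[\Lambda_1]-[H]^2/n$. So $W$ has standard Brownian increments on $I$.
- The process $R-p_1\Delta_0-p_0\Delta_1$ depends only on the labels. So for $t,t',u\in I$,

$$\operatorname{Cov}\big(W(t)-W(t'),B_j(u)\big)=\rho_j\operatorname{Cov}\big(B_j(t)-B_j(t'),B_j(u)\big).\tag{A.13}$$

By Skorokhod's representation we may assume that the processes and $\hat t$ converge almost surely, with $\hat t\to t_\infty$. We have $(W_n+h_n)(\hat t)\ge\sup(W_n+h_n)-o(1)$. By monotonicity, $\limsup h_n(\hat t)$ is at most $h(t_\infty-)$ if $t_\infty>0$, at most $h(t_\infty+)$ if $t_\infty<0$, and at most zero if $t_\infty=0$. Concavity gives $h(t)\to0$ as $t\to0$ within $I$.

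Thus $t_\infty$ lies in the closure of $I$ and maximizes the continuous extension of $(W+h)|_I$. As shown at the start of the proof of Theorem 1, this maximizer is a unique point $\tau\in I$. Let $\sigma_j$ be the standard deviation of $B_j$. Then $v_j(\hat x)/(p_jr)\to\sigma_j^2(\tau)>0$, so (A.7) holds and

$$Z_j\xrightarrow{d}B_j(\tau)/\sigma_j(\tau).$$

*Step 5: the error rates.* Let $B$ and $B'$ be bridges on $J_j$ and let $\xi\sim N(0,1/|J_j|)$, all independent. Here $\xi=0$ if $J_j$ is unbounded. By (A.13), and up to an additive constant in $W$,

$$(W,B_j)\overset d=\Big(B(t)+\xi t,\ \ \rho_jB(t)+\sqrt{1-\rho_j^2}\,B'(t)\Big)\quad\text{on }I.$$

The limit of $Z_j$ is therefore

$$\rho_j\frac{B(\tau)}{\sigma_j(\tau)}+\sqrt{1-\rho_j^2}\,G,\tag{A.14}$$

where $G=B'(\tau)/\sigma_j(\tau)$ is standard normal and independent of $(B,\xi)$. Given $\xi$, the point $\tau$ maximizes $B$ plus the drift $h(t)+\xi t$. Theorem 1(a) now gives (ii).

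*Step 6: the cost.* We may assume that the first case of Step 3 applies to neither class. Then (A.7) holds for both. If $v_j(x^*)/r\to\infty$ for some class, apply the second argument of Step 3 to $p_1\Delta_0+p_0\Delta_1$. By (A.8), it gives $Z_C\to N(0,1)$.

Otherwise both classes are active. Put $D=\rho_0B_0+\rho_1B_1$, with standard deviation $\sigma$. By (A.8), $Z_C\to D(\tau)/\sigma(\tau)$ in law. By (A.13), the increments of $W-D$ are independent of $(B_0,B_1)$ and have variance $(t-t')^2\sum_j\rho_j^2/|J_j|$. So $W-D$ is affine, with a slope $\xi$ that is independent of $D$ and vanishes if $I$ is unbounded. Given $\xi$, the point $\tau$ maximizes $D$ plus the drift $h(t)+\xi t$.

It remains to identify $D$ on $J=J_0\cap J_1$, which equals $(a_1,b_0)$ by (A.12). If $J$ is unbounded, say $b_0=b_1=\infty$, then $D$ is a restriction of Brownian motion started at time $\rho_0^2a_0+\rho_1^2a_1$. Theorem 1(a) applies.

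If $J$ is bounded, then $D$ minus the linear interpolation of its endpoint values is a bridge on $J$, independent of those values. The values are $D(a_1)=\rho_0B_0(a_1)$ and $D(b_0)=\rho_1B_1(b_0)$. They are independent, with variances at most $\rho_0^2|J|$ and $\rho_1^2|J|$. After rescaling $J$ to $(0,1)$, we have $V_0,V_1\le1$ and

$$V_0V_1\le\frac{\beta}{(1+\beta)^2}<\frac14.$$

Theorem 1(b) gives (ii). ∎

### Proof of Theorem 3

Take $T$ uniform on $[0,1]$, and keep the notation of the preceding proof. For large $n$, define $\eta$ as follows, choosing $u_n$ so that $\int_0^1\eta=\pi_1$.

- If $\pi_1=p_1$, take $\eta\equiv p_1$ and $x^*=0$. Then $r=n$ and $I=J_0=J_1=(0,1)$.
- If $\pi_1>p_1$, take $\eta=p_1+n^{-1/4}$ on $[0,u_n]$ and $\eta=1$ afterwards. Then $x^*=0$, $r=\sqrt n$ and $I=J_0=J_1=(0,\infty)$.
- If $\pi_1<p_1$, take $\eta=0$ on $[0,u_n]$ and $\eta=p_1-n^{-1/4}$ afterwards. Then $x^*=n$, $r=\sqrt n$ and $I=J_0=J_1=(-\infty,0)$.

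In the last two cases $u_n$ has a limit in $(0,1)$. In every case both classes are active, $h$ is affine on $I$, and the processes $B$ of Step 5 and $D$ of Step 6 are bridges on $I$. The equality statement of Theorem 1(a), applied given $\xi$, yields (7) through (A.14) and Step 6. The assertion about $A_j(m)$ follows from (A.7).

For the second claim, fix a small $\omega>0$. Let $\eta$ equal $0$ on a first interval, $p_1\pm n^{-1/4}$ on a middle interval of length $\omega$, and $1$ on the rest. Place the middle interval so that $\int_0^1\eta=\pi_1$. Again $r=\sqrt n$ for large $n$, and $h$ is affine on $I$. The plus sign gives $I=J_1=(0,\infty)$, and hence (7) for $j=1$. The minus sign gives $I=J_0=(-\infty,0)$, and hence (7) for $j=0$. A positive and a negative instance can be misordered only if both lie in the middle interval. So the area under the ROC curve is at least $1-\omega^2/(\pi_0\pi_1)$.

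For the last claim, let $\eta$ be an increasing step function with mean $\pi_1$ and two values in $(0,1)$, one on each side of $p_1$. Then $r$ is bounded and both $v_j(x^*)$ have order $n$. Steps 3 and 6 give (A.7) and the standard normal limits. ∎

### Proof of Theorem 4

Theorem 2 bounds the supremum in (8) by $Q_{\rho_j}(z)+\varepsilon_\beta(m)$. For every fixed $m$ and $\pi_1$, Theorem 3 shows that it is at least $Q_{\rho_j}(z)$. This proves (8).

A standardized Beta variable tends to $N(0,1)$ when both of its parameters tend to infinity. Uniformly on $A_j(m)$, the quantile in the statement is therefore

$$\hat\alpha_j+\{\Phi^{-1}(1-\delta)+o(1)\}\,\hat\sigma_j\qquad\text{as }m\to\infty.$$

The second assertion follows from (8) and the continuity of $Q_{\rho_j}$. ∎
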